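# The Cost of Removing Self-Modification from Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touili and Ye model self-modifying code by self-modifying pushdown systems (SM-PDSs). They convert these into ordinary pushdown systems (PDSs) by storing the current set of rules in the control point. We ask how far this conversion can be improved for labelled systems with $k$ modifying rules, ignoring polynomial factors.

If all finite traces must be preserved, the worst-case size of the PDS is $5^{k/2}$ in general and $2^k$ for code with one instruction per address. If only the traces that reach a target must be preserved, and silent nondeterministic moves are allowed, both bounds drop exponentially. For one instruction per address, the optimal base is exactly a combinatorial constant $\mu$, and we prove $\sqrt3\le\mu\le\sqrt{2+\sqrt2}<1.848$. For arbitrary SM-PDSs the base lies between $2$ and $11^{1/3}<\sqrt5$.

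In this second setting, if $g+\ell$ rules are modifiable and every call restores $\ell$ of them, the worst-case size is $2^{g+\ell/2+O(\sqrt\ell)}$. Reducing the error term to $o(\sqrt\ell)$ would give Ruzsa–Szemerédi graphs denser than those obtained from Behrend's construction.

## I. Introduction

A program that overwrites its own instructions passes through many versions during one execution. Touili and Ye [TY19a] model such a program by a pushdown system in which some rules replace one rule by another. The current set of rules is called the *phase*. Their Theorem 1 removes self-modification by writing the phase into the control point. The exponential size of the result is their reason for designing direct algorithms, but they give no lower bound.

Consider a recursive program with $k$ **mov** instructions, each of which patches its own address once. It can have $2^k$ phases, no two of which allow the same instructions. Suppose its rules are labelled by observable events, such as API calls. We want a PDS that produces the same event sequences on the way to a target. One would expect it to need $2^k$ rules. We show that $1.848^k$ rules, times a polynomial, always suffice, even if patches are made inside calls and persist after the calls return.

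The table gives our bounds on the worst-case number of rules, up to factors polynomial in the size of the SM-PDS. The *language* is the set of traces that reach the target. *Addressed* means that each address holds one instruction at a time.

| SM-PDSs | Preserved | Lower bound | Upper bound |
|---|---|---|---|
| all | all traces | $5^{k/2}$ | $5^{k/2}$ |
| addressed | all traces | $2^k$ | $2^k$ |
| all | language | $2^k$ | $11^{k/3}$ |
| addressed | language | $\mu^k$ | $(\mu+\eta)^k$, any fixed $\eta>0$ |
| $g+\ell$ modifiable rules, $\ell$ restored by calls | language | $2^{g+\ell/2}$ | $2^{g+\ell/2+O(\sqrt\ell)}$ |

The lower bounds are unconditional. They hold against PDSs with nondeterminism and silent rules, both of which the upper bounds for languages use. So one copy of the system per reachable phase is optimal in the worst case for traces. For languages it is exponentially suboptimal as a function of $k$. We do not determine the numerical value of $\mu$, or the base in the third row.

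The results on languages come from one correspondence. A call involves three moments: the call, the return, and the end of the caller. A PDS can compare its control points at any two of these moments, so it can check a triangle in a graph. We show that every suitable system of triangles gives a small PDS, and that every PDS for certain test systems contains such a system of triangles.

**Outline.** Section II fixes the model and counts phases. Section III introduces triangle codes and the constant $\mu$. Section IV turns codes into PDSs. Section V proves the lower bounds.

**Related Work.** The exponential conversion appears in [TY19a] and is used again in [TY19b]. We know of no published lower bound for it.

Goldstine, Price and Wotschke [GPW82a, GPW82b] showed that the triple construction from pushdown automata to grammars is optimal, and used nonterminal counts to bound automata from below. Ganty and Gutiérrez [GG17] proved optimality over a unary alphabet. Our bound $2^{g+\ell/2}$ is a count of this kind. Our other lower bounds also use the way nonterminals meet in a production.

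The closest construction is due to Balasubramanian and Majumdar [BM26]. To prove a time lower bound for pushdown reachability, they store $H$ bits in the entry and exit states of a procedure and copy them using Behrend's progression-free sets [Beh46]. Up to polynomial factors, this takes $2^{H/2+O(\sqrt H)}$ states. We use the same way of storing data, and the upper bound in the last row of the table is an adaptation of their construction. We go beyond it in two directions. We obtain savings when a call changes the stored data irreversibly. We also prove that their exponent $1/2$ is optimal when languages must be preserved, and that Ruzsa–Szemerédi graphs [RS78] are then unavoidable.

The quadratic weights in Lemma 2 come from Strassen's degeneration of matrix multiplication to a diagonal tensor [Str87]. Triangle codes are a Boolean analogue of the border bond dimension of Christandl, Lucia, Vrana and Werner [CLVW18]. Fixing only the total weight of many copies is a standard device in that area.

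## II. Self-Modifying Pushdown Systems

### A. Definition

**Definition 1** ([TY19a], with labels). An SM-PDS $\mathcal P=(P,\Gamma,\Delta,\Delta_c)$ has finite sets of control points $P$, stack symbols $\Gamma$, ordinary rules $\Delta$ and modifying rules $\Delta_c$. A configuration $(\langle p,w\rangle,\theta)$ consists of a control point, a stack and a phase $\theta\subseteq\Delta\cup\Delta_c$. Only rules in $\theta$ can be applied.

- An ordinary rule $\langle p,\gamma\rangle\hookrightarrow\langle p',w\rangle$ moves from $p$ to $p'$ and replaces the top symbol $\gamma$ by $w$.
- A modifying rule $p\xrightarrow{(r_1,r_2)}p'$ requires $r_1\in\theta$. It moves from $p$ to $p'$ and changes the phase to $(\theta\setminus\{r_1\})\cup\{r_2\}$.

Every rule $r$ has a label $\lambda(r)$, which is a letter or the empty word $\epsilon$. Rules labelled $\epsilon$ are *silent*. We fix an initial configuration $(\langle p_0,\bot\rangle,\theta_0)$ and a set $F\subseteq P$ of targets. A PDS is an SM-PDS with $\Delta_c=\emptyset$ and $\theta_0=\Delta$.

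A *trace* is the label of a finite run from the initial configuration, and $Tr(\mathcal P)$ is the set of traces. The *language* $L(\mathcal P)$ is the set of traces of runs that end in $F$.

We assume that $|w|\le2$ in every rule and that no run empties the stack. Any PDS can be put in this form with a number of rules linear in its description length. We write $k=|\Delta_c|$ and $n=|P|+|\Gamma|+|\Delta|+|\Delta_c|$. The size $|\mathcal Q|$ of a PDS $\mathcal Q$ is its number of rules.

A rule is *mutable* if it occurs as $r_1$ or $r_2$ in a modifying rule. The *modification graph* has the mutable rules as vertices and one edge $r_1\to r_2$ per modifying rule. Its *components* are its weakly connected components.

**Definition 2.** An SM-PDS is *addressed* if $\theta_0$ contains exactly one rule of each component.

A set $\Lambda$ of mutable rules is *local* if the following holds in every run from the initial configuration. Whenever a rule turns a stack $\gamma w$ into $\gamma_1\gamma_2w$ in phase $\theta$, and the stack first comes back down to $\gamma_2w$ in phase $\theta'$, we have $\theta'\cap\Lambda=\theta\cap\Lambda$.

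In an addressed system, a component lists the instructions that can occupy one address, as in the modelling of **mov** in [TY19a]. A local set describes code that each call restores before it returns.

### B. From SM-PDSs to PDSs

A *move* along an edge $u\to v$ of a directed graph turns a vertex set $X\ni u$ into $(X\setminus\{u\})\cup\{v\}$. The *values* of a component are the sets obtainable by moves from its intersection with $\theta_0$.

**Lemma 1.** A component with $e$ edges has at most $2$ values if $e=1$, at most $5$ if $e=2$, and at most $11^{e/3}$ if $e\ge3$. In an addressed system it has at most $e+1$ values.

**Proof.** The component has $v\le e+1$ vertices. In an addressed system all values are singletons, which gives the last claim. If $v\le e$, there are at most $2^e$ values. If $e\ge7$, then $2^{e+1}\le11^{e/3}$.

It remains to consider oriented trees with $2\le v\le7$. Let the initial value $S$ have $j$ elements; the case $j=0$ is trivial. Choose $u\in S$ from which no other element of $S$ is reachable. Every value contains a vertex reachable from $u$, so no subset of $S\setminus\{u\}$ is a value. No value has more than $j$ elements. The number of values is therefore at most
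$$\sum_{i=0}^{j}\binom vi-2^{j-1}.$$
For $v=2,\dots,7$, the maxima over $j$ are $2,5,11,23,49,104$. These satisfy the stated bounds. ∎

Now apply the construction of [TY19a] to the reachable phases only. Its control points are pairs $(p,\theta)$, and it copies the rules applicable in $\theta$, using one copy of a modifying rule per stack symbol. Since $11^{1/3}<\sqrt5$ and $e+1\le 2^e$, Lemma 1 gives:

**Proposition 1.** Every SM-PDS has a PDS with the same traces and language and at most $n^25^{k/2}$ rules. For an addressed system, $n^22^k$ rules suffice.

### C. From PDSs to grammars

We use the usual triple grammar of a PDS. It has nonterminals $[p,\gamma,q]$ with $q\in P\cup\{\top\}$, and start symbol $S=[p_0,\bot,\top]$. A rule with left side $\langle p,\gamma\rangle$ and label $\lambda$ gives the following productions.

| Right side of the rule | Productions |
|---|---|
| $\langle p',\epsilon\rangle$ (pop) | $[p,\gamma,p']\to\lambda$ |
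| $\langle p',\gamma'\rangle$ | $[p,\gamma,q]\to\lambda\,[p',\gamma',q]$ |
| $\langle p',\gamma_1\gamma_2\rangle$ (push) | $[p,\gamma,q]\to\lambda\,[p',\gamma_1,p'']\,[p'',\gamma_2,q]$ for $p''\in P$, and $[p,\gamma,\top]\to\lambda\,[p',\gamma_1,\top]$ |

We add $[f,\gamma,\top]\to\epsilon$ for $f\in F$.

For $q\in P$, the nonterminal $[p,\gamma,q]$ *describes* the runs from $\langle p,\gamma w\rangle$ that stop when the stack first becomes $w$, and are then at $q$. The nonterminal $[p,\gamma,\top]$ describes the runs that stay above $w$ and end in $F$. Each nonterminal derives exactly the labels of the runs it describes. Moreover, if $S\Rightarrow^*u\,[p,\gamma,q]\,u'$ with $u$ terminal, then some run labelled $u$ leads from the initial configuration to control point $p$ with $\gamma$ on top.

## III. Representing Phases by Triangle Codes

**Definition 3.** Let $\mathcal R\subseteq U^3$. Consider a finite set $D$, partial maps $\pi_0,\pi_1,\pi_2$ from $D^2$ to $U$, and integer weights $\omega_0,\omega_1,\omega_2$ on their respective domains. A triple $(a,b,c)\in D^3$ is a *triangle* if its *image*
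$$\big(\pi_0(a,c),\ \pi_1(a,b),\ \pi_2(b,c)\big)$$
is defined. Its weight is $\omega_0(a,c)+\omega_1(a,b)+\omega_2(b,c)$.

These data form a *triangle code* for $\mathcal R$, of size $|D|$, if no triangle has negative weight and $\mathcal R$ is exactly the set of images of the triangles of weight $0$.

We need codes for two kinds of relation. The first is equality, $\{(x,x,x):x\in U\}$. The second is the *chain relation* of a preordered set $(\Phi,\preceq)$:
$$\big\{\big((x,z),(x,y),(y,z)\big):x\preceq y\preceq z\big\},\qquad U=\{(x,z):x\preceq z\}.$$
A chain relation always has the *identity code*, with $D=\Phi$, identity maps and zero weights.

Let $\rho_m(B)$ be the least size of a code for the chain relation of $\{1,\dots,m\}^B$, ordered coordinatewise. Define
$$\mu=\inf_{B\ge1}\rho_2(B)^{1/B}.$$
For $m=2$, the map $\pi_0$ must take all $3^B$ values in $U$. Hence $\mu\ge\sqrt3$.

To build smaller codes, we separate data shared by all three maps from data attached to one corner of the triangle. Write $[N]=\{1,\dots,N\}$. A *piece* is a set of the form
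$$\big\{\big(\varphi_0(s,\alpha_1,\alpha_3),\varphi_1(s,\alpha_1,\alpha_2),\varphi_2(s,\alpha_2,\alpha_3)\big):s\in[N],\ \alpha_i\in[n_i]\big\}.$$
It is *$M$-bounded* if $n_i\le M$ for all $i$ and $Nn_in_j\le M^2$ for all $i\ne j$.

**Lemma 2.** A union of $T$ pieces, each $M$-bounded, has a code of size at most $3TM$ whose weights have absolute value at most $12M^2$.

**Proof.** A disjoint union of codes is a code for the union of their relations, so consider one piece. Put $m_i=M/n_i$. Then $m_i\ge1$ and $m_im_j\ge N$ for $i\neq j$.

Choose $h$ with $m_h$ largest, and let $i,j$ be the other two indices. Set
$$A_i=\{0,\dots,\lceil m_i\rceil-1\},\quad A_j=\{0,\dots,\lceil m_j\rceil-1\},\quad A_h=-(A_i+A_j).$$
Then $|A_e|\le3m_e$ for each $e$. The set $Z$ of triples in $A_1\times A_2\times A_3$ with sum zero has at least $N$ elements. Fix a surjection $s:Z\to[N]$.

The $e$-th corner of a triangle is a pair $(a_e,\alpha_e)\in A_e\times[n_e]$. There are at most $3M$ such pairs for each $e$, so all three sets can be identified with subsets of one set $D$ of size at most $3M$.

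Each map $\pi_e$ sees two of $a_1,a_2,a_3$ and completes them to a triple with sum zero. It is defined if that triple lies in $Z$. It then applies $s$ to the triple and evaluates $\varphi_e$. The weights are
$$\omega_1=a_1^2+2a_1a_2,\qquad\omega_2=a_2^2+2a_2a_3,\qquad\omega_0=a_3^2+2a_1a_3.$$
A triangle has weight $(a_1+a_2+a_3)^2\ge0$. When this is zero, all three maps use the same element of $Z$, so the image lies in the piece. Every element of the piece arises in this way. Finally, $|a_e|\le2M$ gives the bound on the weights. ∎

In particular, equality on $N$ values has a code of size at most $3\sqrt N$, with weights bounded by $12N$.

**Lemma 3.** We have $\rho_2(B)\le (B+1)^{O(1)}(2+\sqrt2)^{B/2}$, and $\rho_5(B)\le (B+1)^{O(1)}525^{B/4}$ for even $B$. Consequently $\mu\le\sqrt{2+\sqrt2}$.

**Proof.** Let $m\in\{2,5\}$. Fix $J\subseteq[B]$, with complement $\bar J$. The *profile* of a chain $x\le y\le z$ records:

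- how often each value of $(x_i,y_i)$ occurs on $J$;
- how often each value of $(y_i,z_i)$ occurs on $J$;
- how often each value of $(x_i,y_i,z_i)$ occurs on $\bar J$.

There are polynomially many profiles. The chains with a given profile form a piece, with
$$s=(y|_J,\ x|_{\bar J},\ z|_{\bar J}),\qquad\alpha_1=x|_J,\qquad\alpha_2=y|_{\bar J},\qquad\alpha_3=z|_J.$$
Indeed, once $s$ is fixed, the profile constrains $\alpha_1,\alpha_2,\alpha_3$ separately. The number $n_i$ of choices for $\alpha_i$ is a product of multinomial coefficients that depends only on the profile. Each of $(x,z)$, $(x,y)$, $(y,z)$ is determined by $s$ and the two corresponding $\alpha_i$.

If $N$ values of $s$ occur, then $Nn_1n_2$, $Nn_2n_3$ and $Nn_1n_3$ count, respectively, the tuples
$$(x,y,z|_{\bar J}),\qquad(x|_{\bar J},y,z),\qquad(x,y|_J,z)\tag{1}$$
that occur in the piece.

*Case $m=5$.* Take $|J|=B/2$. One coordinate has $15$ ordered pairs $x_i\le y_i$ and $35$ chains $x_i\le y_i\le z_i$. Each tuple in (1) has a pair on half the coordinates and a chain on the other half. So each count is at most $525^{B/2}$. Also $n_i\le5^{B/2}$. All pieces are therefore $525^{B/4}$-bounded, and Lemma 2 applies.

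*Case $m=2$.* View a chain as sets $x\subseteq y\subseteq z\subseteq[B]$. It divides $[B]$ into four classes: $x$, $y\setminus x$, $z\setminus y$ and $[B]\setminus z$. Say that $J$ *halves* the chain if it contains exactly $\lfloor|C|/2\rfloor$ elements of each class $C$.

A uniformly random $J$ halves a given chain with probability at least $(B+1)^{-4}$. There are $4^B$ chains, and $4^B\exp(-2B)<1$. Hence some family of $2B(B+1)^4$ sets contains a halving set for every chain.

For $m=2$, the profile determines how many elements of each class lie in $J$ and in $\bar J$. So if $J$ halves one chain of a piece, it halves all of them. Keep only these pieces, for $J$ in the family. There are polynomially many of them, and they cover all chains.

In a retained piece, the counts (1) satisfy
$$Nn_1n_2\le\sum_{x\subseteq y}2^{(B-|y|)/2+1},\qquad Nn_2n_3\le\sum_{y\subseteq z}2^{|y|/2+1},\qquad Nn_1n_3\le\sum_{x\subseteq z}2^{|z\setminus x|/2}.$$
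For example, given $x$ and $y$, the set $z\cap\bar J$ is determined by a subset of $\bar J\setminus y$, and $|\bar J\setminus y|\le(B-|y|)/2+1$.

In each sum a coordinate has three possibilities, which contribute factors $1$, $1$ and $\sqrt2$. Each sum is thus at most $2(2+\sqrt2)^B$. Also $n_i\le2^{B/2+1}$. Lemma 2 applies with $M=2(2+\sqrt2)^{B/2}$. ∎

## IV. Computation of Small Equivalent PDSs

We annotate the triple grammar with phases, and then realize the annotated grammar by a PDS.

Partition the mutable rules of $\mathcal P$ into blocks $M_1,\dots,M_t$. We may assume $t\ge1$. Each block has a set $U_i$ of annotations and a relation $\mathcal R_i\subseteq U_i^3$, and is of one of two kinds.

- A *global* block has a preordered set $\Phi_i$. Along every run from the initial configuration, $\theta\cap M_i$ must lie in $\Phi_i$ and be nondecreasing. The relation $\mathcal R_i$ is the chain relation of $\Phi_i$. An annotation $(x,z)$ has *entry value* $x$ and *exit value* $z$. The preorder that relates all pairs is always allowed.
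- A *local* block must be a local set. Here $U_i=2^{M_i}$ and $\mathcal R_i$ is equality. An annotation is just an entry value.

For $u\in U=\prod_iU_i$, let $in(u)$ be the phase formed by the entry values and the immutable rules of $\theta_0$. Let $out(u)$ be the tuple of exit values. Call $u$ *closed* if entry and exit values agree on every global block.

Form the triple grammar of $\mathcal P$, treating a modifying rule from $p$ to $p'$ as $\langle p,\gamma\rangle\hookrightarrow\langle p',\gamma\rangle$ for every $\gamma$. Annotate its productions as follows. A production that comes from a rule $r$ always requires $r$ to be applicable in phase $in(u)$.

1. $A\to\lambda$ becomes $A(u)\to\lambda$, for closed $u$.
2. $A\to\lambda A_1$ becomes $A(u)\to\lambda A_1(u')$, where $in(u')$ is the phase after applying $r$ and $out(u')=out(u)$.
3. $A\to\lambda A_1A_2$ becomes $A(u)\to\lambda A_1(u')A_2(u'')$, where $(u_i,u'_i,u''_i)\in\mathcal R_i$ for all $i$.

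The start symbols are the $S(u)$ with $in(u)=\theta_0$.

The PDS will represent $u$ by two control points: the one at which $A$ appears on top of the stack, and the one reached when $A$ has been consumed. It changes the first immediately, and changes the second by leaving an instruction on the stack. Triangle codes implement productions of the third kind. This leads to the following bounds.

**Theorem 1.** An SM-PDS $\mathcal P$ has a PDS $\mathcal Q$ with $L(\mathcal Q)=L(\mathcal P)$ and the following size.

(a) If $\mathcal P$ is addressed: $C_\eta(\mu+\eta)^kn^{O(1)}$ for any $\eta>0$, where $C_\eta$ depends only on $\eta$.

(b) In general: $11^{k/3}n^{O(1)}$.

(c) If $\mathcal P$ has $g+\ell$ mutable rules, of which $\ell$ form a local set: $2^{g+\ell/2+O(\sqrt\ell)}n^{O(1)}$.

**Example 1.** Take a block of independent patches. Let $x\subseteq y\subseteq z$ be the patches made by the time of a call, of its return, and of the end of the caller. The identity code stores $x$, $y$ and $z$ in the three corresponding control points. The code of Lemma 3 stores only $x\cap J$, $y\setminus J$ and $z\cap J$ there, each described relative to a shared value $s$. It spreads $s$ over the three control points so that any two of them determine it. No single control point has to determine a phase.

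### A. Proof of Theorem 1

**Lemma 4.** The annotated grammar generates $L(\mathcal P)$.

**Proof.** Let $c=(\langle p,\gamma w\rangle,\theta)$ be reachable, and let $in(u)=\theta$. We claim that $[p,\gamma,q](u)$ derives $v$ if and only if there is a run from $c$ that is labelled $v$, is described by $[p,\gamma,q]$, and ends with values $out(u)$ on the global blocks.

From derivations to runs, we use induction on the derivation. Productions of kinds 1 and 2 copy one step, or stop at a target. For kind 3, the push leads to a reachable configuration with phase $\theta=in(u')$. By induction there is a run from it to some $(\langle p'',\gamma_2w\rangle,\theta')$. On global blocks, $\theta'$ agrees with $out(u')$, and hence with $in(u'')$. On local blocks it agrees with $\theta$ by Definition 2, and hence again with $in(u'')$. So $\theta'=in(u'')$, and induction applies to the second nonterminal.

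From runs to derivations, we use induction on the length of the run. If the first step is a push whose call returns, split the run at that return. On each global block, the values at the start, the split and the end form a chain. On each local block, the values at the start and the split are equal. This gives a production of kind 3. In every other case the first step, or the empty run, gives a production of kind 1 or 2. The annotations needed belong to $U$ because global blocks are nondecreasing.

The lemma is the claim for the initial configuration. ∎

**Lemma 5.** Suppose each $\mathcal R_i$ has a code on a set $D_i$ with $|D_i|\le d$ and weights of absolute value at most $K$, where $K\ge1$. Then some PDS with $(ndK)^{O(1)}\prod_i|D_i|$ rules has language $L(\mathcal P)$.

**Proof.** Every condition on annotations above is a conjunction of conditions on single blocks. After adding auxiliary symbols, including a new start symbol $S'$, the grammar therefore consists of $n^{O(1)}$ schemes of three forms:

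- (i) $A(u)\to\epsilon$ for all $u$;
- (ii) $A(u)\to\lambda A_1(u')$ whenever $(u_i,u'_i)\in W_i$ for all $i$, for given relations $W_i$;
- (iii) $A(u)\to A_1(u')A_2(u'')$ whenever $(u_i,u'_i,u''_i)\in\mathcal R_i$ for all $i$.

Its language is the union of the languages of the $S'(u)$.

The PDS has control points $D=\prod_iD_i$, and the grammar symbols are among its stack symbols. Write $A\langle a,b\rangle$ for its nonterminal $[a,A,b]$. Rules are silent unless stated otherwise. We use two gadgets.

*Edits.* Fix symbols $A,A'$, an index $i$, and $\alpha,\beta,\alpha',\beta'\in D_i$. With a fresh symbol $\kappa$, add the rules
$$\langle a,A\rangle\hookrightarrow\langle a[i:=\alpha'],A'\kappa\rangle\quad(a_i=\alpha),\qquad\langle b',\kappa\rangle\hookrightarrow\langle b'[i:=\beta],\epsilon\rangle\quad(b'_i=\beta').$$
These are at most $2|D|$ rules. They act exactly as the productions
$$A\langle a,b\rangle\to A'\langle a[i:=\alpha'],\,b[i:=\beta']\rangle\qquad\text{for }(a_i,b_i)=(\alpha,\beta).$$

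*Sweeps.* Suppose that for each $i$ we have a set of permitted replacements of the pair $(a_i,b_i)$, each with an integer cost in $[-K,K]$. A sweep from $A$ to $A'$ performs one permitted replacement at each of $i=1,\dots,t$ in turn, with a prescribed total cost. It uses fresh intermediate symbols that record $i$ and the cost so far, so it needs $O(t^2Kd^4)$ edits. Costs are zero unless specified.

The map $\pi_0$ of the $i$-th code is onto $U_i$, so there is an injection $\iota_i:U_i\to D_i^2$. Together these give an injection $\iota:U\to D^2$. We represent $A(u)$ by $A\langle\iota(u)\rangle$.

For a scheme (i), sweep from $\iota(u)$ to an arbitrary pair, ending in a fresh symbol $A'$. Add $\langle a,A'\rangle\hookrightarrow\langle a,\epsilon\rangle$ for all $a$.

For a scheme (ii), sweep to a fresh $A'$, replacing $\iota_i(u_i)$ by $\iota_i(u'_i)$ for $(u_i,u'_i)\in W_i$. Add $\langle a,A'\rangle\hookrightarrow\langle a,A_1\rangle$ with label $\lambda$, for all $a$.

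For a scheme (iii), do the following for all integers $k_0,k_1,k_2\in[-tK,tK]$ with sum zero. Use fresh symbols $A',A'_1,A'_2$, and the $i$-th code in coordinate $i$.

1. Sweep from $A$ to $A'$. Replace $\iota_i(u_i)$ by any pair that $\pi_0$ maps to $u_i$, at the cost $\omega_0$ of that pair. Require total cost $k_0$.
2. Add $\langle a,A'\rangle\hookrightarrow\langle a,A'_1A'_2\rangle$ for all $a$. This gives $A'\langle a,c\rangle\to A'_1\langle a,b\rangle A'_2\langle b,c\rangle$ for all $a,b,c$.
3. For $j=1,2$, sweep from $A'_j$ to $A_j$. Replace a pair $e$ in the domain of $\pi_j$ by $\iota_i(\pi_j(e))$, at cost $\omega_j(e)$. Require total cost $k_j$.

In any derivation that passes through these steps, each $(a_i,b_i,c_i)$ is a triangle. The weights of these triangles are nonnegative and sum to $k_0+k_1+k_2=0$. So each weight is zero, and $(u_i,u'_i,u''_i)\in\mathcal R_i$ for every $i$. Conversely, every instance of the scheme is obtained by choosing a triangle of weight zero in each coordinate.

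After the fresh symbols are eliminated, $A\langle\iota(u)\rangle$ thus has exactly the productions of $A(u)$, and $A\langle a,b\rangle$ has none if $(a,b)\notin\iota(U)$.

Finally, add an initial control point $p_{in}$ and a single target $p_{out}$. For all $a$, add $\langle p_{in},\bot\rangle\hookrightarrow\langle a,S'\bot\rangle$ and $\langle a,\bot\rangle\hookrightarrow\langle p_{out},\bot\rangle$. By Lemma 4 the language is $L(\mathcal P)$. Since $t\le n$, the size is as claimed. ∎

It remains to choose the blocks.

**Proof of Theorem 1.** (a) Choose $B$ with $\rho_2(B)\le(\mu+\eta)^B$, and fix a code of that size. A component with two vertices and one edge is a nondecreasing variable with two possible values. Group these components into global blocks of $B$ and use the fixed code.

Make every other component a global block with the identity code on its values. Fewer than $B$ of the components just considered are left over, and they cost a constant factor. A single loop has one value. A component with $e\ge2$ edges has at most $e+1\le3^{e/2}\le\mu^e$ values. Hence $\prod_i|D_i|\le 2^B(\mu+\eta)^k$. Here $K$ depends only on $\eta$, and $d\le\max(n,\rho_2(B))$. Apply Lemma 5.

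(b) A component with two edges and five values is a tree. Give its vertices positive numbers that decrease along edges. Every move then decreases the sum over the current value. So the five values can be linearly ordered in such a way that every move goes up.

Since $525^{1/4}<11^{2/3}$, Lemma 3 gives a constant $B$ with $\rho_5(B)\le11^{2B/3}$. Group these components into global blocks of $B$, again with a constant factor for those left over.

Every other component with $e\le6$ edges becomes one global block with the identity code. By Lemma 1 its size is at most $11^{e/3}$. In a component with $e\ge7$ edges, each rule becomes a global block with a code of size $2$. Together these contribute at most $2^{e+1}\le11^{e/3}$. Both $d$ and $K$ are constants. Apply Lemma 5.

(c) Make each of the $g$ rules a global block with a code of size $2$. Divide the local set into at most $\lceil\sqrt\ell\rceil$ local blocks of at most $\lceil\sqrt\ell\rceil$ rules each, and use the equality codes of Lemma 2. Then $\prod_i|D_i|\le2^{g+\ell/2}3^{\lceil\sqrt\ell\rceil}$ and $d,K\le2^{O(\sqrt\ell+1)}$. Apply Lemma 5. ∎

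## V. Lower Bounds on Equivalent PDSs

All our lower bounds use one construction. Take a directed graph with vertex set $V$, a partition of its edges into $E_0$ and $E_1$, and a set $V_0\subseteq V$. The *test system* $\mathcal T$ has control points $p_0,p,f$, target $f$, and the following rules.

| Rule | Label |
|---|---|
| $t_v:\ \langle p,\gamma\rangle\hookrightarrow\langle p,\gamma\rangle$, for $v\in V$ | $v$ |
| $p_0\xrightarrow{(t_u,t_v)}p_0$, for $e=(u,v)\in E_0$ | $e$ |
| $p\xrightarrow{(t_u,t_v)}p$, for $e=(u,v)\in E_1$ | $e$ |
| $\langle p_0,\bot\rangle\hookrightarrow\langle p,\gamma\bot\rangle$ and $\langle p,\gamma\rangle\hookrightarrow\langle p,\gamma\gamma\rangle$ | $\uparrow$ |
| $\langle p,\gamma\rangle\hookrightarrow\langle p,\epsilon\rangle$ | $\downarrow$ |
| $\langle p,\bot\rangle\hookrightarrow\langle f,\bot\rangle$ | $\epsilon$ |

The rules $t_v$ differ only in their labels. To make them distinct as unlabelled rules, one can route each through its own control point and return to $p$ silently. This changes neither the traces nor the language.

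Initially all rules are present except the $t_v$ with $v\notin V_0$. We identify a phase with the set of vertices $v$ for which $t_v$ is present. A trace determines the phase after each of its prefixes.

A triple $(X,Y,Z)$ of phases is *admissible* if $X$ is obtained from $V_0$ by $E_0$-moves followed by $E_1$-moves, $Y$ from $X$ by $E_1$-moves, and $Z$ from $Y$ by $E_1$-moves.

Let $rs(N)$ be the largest number of triangles in an $N$-vertex graph in which every edge lies in exactly one triangle. It is known that $N^22^{-O(\sqrt{\log N})}\le rs(N)=o(N^2)$, the lower bound coming from Behrend's sets [Beh46, RS78].

**Theorem 2.** There are SM-PDSs with the following properties, with $n=O(k)$ in each case.

(a) For every even $k\ge2$, there is one for which every PDS with the same traces has at least $5^{k/2}$ rules. For every $k\ge1$, there is an addressed one for which every such PDS has at least $2^k$ rules.

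(b) For every $k\ge1$, there is an addressed one for which every PDS with the same language has at least $\rho_2(k)\ge\mu^k$ rules.

(c) For all $g,\ell\ge0$ with $k=g+\ell\ge1$, there is one with $g+\ell$ mutable rules, $\ell$ of them forming a local set, for which every PDS $\mathcal Q$ with the same language satisfies $|\mathcal Q|\ge2^{g+\ell/2-2}$. If $g=0$, then also
$$rs(3|\mathcal Q|)\ge\binom{\ell}{\lceil\ell/2\rceil}.$$

Part (b) and Theorem 1(a) show that $\mu$ is exactly the optimal base for addressed systems. Part (c) with $\ell=0$ gives the lower bound $2^{k-2}$ for arbitrary systems.

The last inequality limits improvements to Theorem 1(c). A bound $2^{\ell/2+o(\sqrt\ell)}n^{O(1)}$ for $g=0$ would give $rs(N)\ge N^22^{-o(\sqrt{\log N})}$ for infinitely many $N$.

**Example 2.** We use three test systems.

- $\mathcal T_1$: the edges $E_1$ form $k/2$ disjoint paths $u\to v\to w$, each starting with $\{u,v\}$, and $E_0=\emptyset$. Each path takes the five values $\{u,v\}$, $\{v\}$, $\{u,w\}$, $\{v,w\}$, $\{w\}$.
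- $\mathcal T_2$: $E_1$ consists of $k$ disjoint edges, $V_0$ is the set of their sources, and $E_0=\emptyset$. This system is addressed. Its phases all have $k$ elements and correspond to the subsets of $[k]$. Its admissible triples are the chains.
- $\mathcal T_3$: $E_0$ is a directed cycle on $\ell$ vertices, $E_1$ is a directed cycle on $g$ other vertices, and $V_0=V$. The $\ell$ rules of the first cycle form a local set, since they never change after the first push.

### A. Proof of Theorem 2

Fix a test system $\mathcal T$ and a PDS $\mathcal Q$ with
$$L(\mathcal T)\subseteq L(\mathcal Q)\subseteq Tr(\mathcal T).$$
This covers equality of languages. It also covers equality of traces, by making every control point of $\mathcal Q$ a target. We work in the triple grammar of $\mathcal Q$, with useless nonterminals removed.

A word *opens with* $X\subseteq V$ if every letter of $X$ occurs in it before any edge letter. A nonterminal $A$ has *type* $(X,Y)$ if there is a derivation $S\Rightarrow^*uAu'\Rightarrow^*uvu'$ of a terminal word such that:

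- the phase after $u$ is $X$, and $v$ opens with $X$;
- the phase after $uv$ is $Y$, and $u'$ opens with $Y$.

**Lemma 6.** A nonterminal has at most one type.

**Proof.** Let $u,v,u'$ witness $(X,Y)$, and let $\bar u,\bar v,\bar u'$ witness $(\bar X,\bar Y)$. The word $u\bar vu'$ is a trace. In it, every letter of $\bar X$ is read in phase $X$, so $\bar X\subseteq X$. By symmetry, $X=\bar X$. The phase after $u\bar v$ is therefore $\bar Y$. Since $u'$ opens with $Y$, we get $Y\subseteq\bar Y$. By symmetry, $Y=\bar Y$. ∎

**Lemma 7.** For every admissible $(X,Y,Z)$ there is a production $A\to\lambda A_1A_2$ in which $\lambda$ is not an edge letter and $A,A_1,A_2$ have types $(X,Z)$, $(X,Y)$, $(Y,Z)$, respectively.

**Proof.** The *height* $h(v)$ of a word is its number of letters $\uparrow$ minus its number of letters $\downarrow$. Every prefix of a trace has nonnegative height. For each nonterminal $A$, fix a derivation $S\Rightarrow^*u_AAu'_A\Rightarrow^*u_Av_Au'_A$. Let $\delta$ bound the lengths of all the resulting words.

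Consider a derivation tree of a word of height $0$, and a node $A$ in it with yield $v$. Then
$$\text{every prefix of }v\text{ has height at least }-\delta,\qquad\text{and}\qquad |h(v)|\le\delta.\tag{2}$$
The lower bounds hold because $u_Avu'_A$ is a trace. For the upper bound, replacing $v$ by $v_A$ in the given tree yields a trace, whose height is $h(v_A)-h(v)\ge0$.

Put $N=2\delta+6$, and let $\hat X$ be a word listing the elements of $X$. Choose edge words $\sigma_0\in E_0^*$ and $\sigma_1,\sigma_2,\sigma_3\in E_1^*$ such that $\sigma_0\sigma_1$ leads from $V_0$ to $X$, $\sigma_2$ from $X$ to $Y$, and $\sigma_3$ from $Y$ to $Z$. The word
$$\sigma_0\,{\uparrow}\,\sigma_1\,({\uparrow}\hat X)^{2N-1}\;\sigma_2\,({\downarrow}\hat Y)^N({\uparrow}\hat Y)^N\;\sigma_3\,({\downarrow}\hat Z)^{2N-1}\,{\downarrow}$$
belongs to $L(\mathcal T)$. It has height $0$, with two peaks of height $2N$ separated by a valley of height $N$. Write $h(i)$ for the height of its prefix of length $i$.

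Mark the last $\uparrow$ of each of the two ascents. In a derivation tree, let $A$ be the lowest common ancestor of the marked leaves. Let its yield run from position $i$ to position $l$. The yield contains the valley, so (2) gives $h(i)\le N+\delta<2N-1$. In particular, the yield does not begin with a marked letter.

The production at $A$ must therefore be $A\to\lambda A_1A_2$, with one marked leaf below each of $A_1$ and $A_2$. Let the yield of $A_1$ run from $i'\in\{i,i+1\}$ to $j$. Since $j$ lies between the peaks, $h(j)\ge N$. By (2),
$$|h(j)-h(i')|\le\delta,\qquad|h(l)-h(i)|\le\delta.$$
Hence $h(i),h(i'),h(j),h(l)$ all lie in $[N-2\delta-1,\,N+2\delta+1]=[5,\,2N-5]$.

It follows that $i$ and $i'$ lie between $\sigma_1$ and $\sigma_2$, and that each is followed by a complete $\hat X$ before the first marked letter. The position $j$ lies between $\sigma_2$ and $\sigma_3$, and is followed by a complete $\hat Y$ before the second marked letter. The position $l$ lies after $\sigma_3$, and is followed by a complete $\hat Z$. This gives the three types, and shows that $\lambda$ is not an edge letter. ∎

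Let $\mathcal A$ be a nonempty set of admissible triples. For each triple, choose one production given by Lemma 7. It comes from a push rule $r:\langle q_1,\gamma_0\rangle\hookrightarrow\langle q_2,\gamma_1\gamma_2\rangle$ of $\mathcal Q$, and has the form
$$[q_1,\gamma_0,q]\to\lambda(r)\,[q_2,\gamma_1,q_3]\,[q_3,\gamma_2,q].$$
Draw a triangle on the three vertices $r$, $(q_3,\gamma_2)$ and $q$, placed in three separate parts. Let $G(\mathcal A)$ be the union of these triangles.

Each edge determines one nonterminal:

- the edge between $r$ and $q$ determines $A=[q_1,\gamma_0,q]$;
- the edge between $r$ and $(q_3,\gamma_2)$ determines $A_1=[q_2,\gamma_1,q_3]$;
- the edge between $(q_3,\gamma_2)$ and $q$ determines $A_2=[q_3,\gamma_2,q]$.

Give each edge the type of its nonterminal. This is well defined by Lemma 6.

**Lemma 8.** Each part of $G(\mathcal A)$ has at most $|\mathcal Q|$ vertices. If all phases occurring in $\mathcal A$ have the same cardinality, then every triangle of $G(\mathcal A)$ has edge types of the form $(X,Z),(X,Y),(Y,Z)$, in the order above.

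**Proof.** The first part consists of rules. A vertex $(q_3,\gamma_2)$ is the left side of a rule, because $A_2$ derives a nonempty word. A vertex $q$ is either $\top$ or the destination of a pop rule, and at least one rule is not a pop. This proves the first claim.

Take any triangle, with nonterminals $A,A_1,A_2$ of types $(X,Z)$, $(X',Y)$, $(Y',Z')$. The edge between $r$ and $(q_3,\gamma_2)$ guarantees that $\gamma_2$ is the lower symbol pushed by $r$. So $A\to\lambda(r)A_1A_2$ is a production. Also, $\lambda(r)$ is not an edge letter.

Take the context $u,u'$ that witnesses the type of $A$, and the yields $v_1,v_2$ that witness the types of $A_1,A_2$. Then $u\,\lambda(r)\,v_1v_2\,u'$ is a trace.

Since $v_1$ opens with $X'$, we have $X'\subseteq X$, and equal cardinalities give $X'=X$. The phase after $v_1$ is therefore $Y$. Since $v_2$ opens with $Y'$, we get $Y'=Y$ in the same way. The phase after $v_2$ is then $Z'$. Since $u'$ opens with $Z$, we get $Z=Z'$. ∎

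**Proof of Theorem 2.** (a) Suppose $Tr(\mathcal Q)=Tr(\mathcal T)$. For each reachable phase $X$, apply Lemma 7 to $(X,X,X)$, and let $r_X$ be the resulting push rule.

Suppose $r_X=r_{X'}=r$. By Section II-C, $\mathcal Q$ has a run after which $r$ is applicable and whose label $u$ leads $\mathcal T$ to phase $X$. Apply $r$. Then follow a run described by the nonterminal $A_1$ chosen for $X'$, with a label $v$ that opens with $X'$. This is possible because that run does not inspect the stack below the upper symbol pushed by $r$.

Thus $u\lambda(r)v$ is a trace, so $X'\subseteq X$. By symmetry, $X=X'$. Hence $|\mathcal Q|$ is at least the number of reachable phases. This is $5^{k/2}$ for $\mathcal T_1$ and $2^k$ for $\mathcal T_2$.

(b) Take $\mathcal T_2$, and let $\mathcal A$ contain all admissible triples. Identify each part of $G(\mathcal A)$ with a subset of one set of size $|\mathcal Q|$. Let $\pi_0,\pi_1,\pi_2$ send edges to their types, and let all weights be zero.

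Every chain is the image of its own triangle. Every edge type is a pair $x\subseteq y$ of subsets of $[k]$, so by Lemma 8 every triangle has its image in the chain relation. We have obtained a triangle code, and hence $|\mathcal Q|\ge\rho_2(k)\ge\mu^k$.

(c) Take $\mathcal T_3$. On a directed cycle, view a set $X$ as a placement of tokens. Moves can turn $X$ into $(X\setminus\{u\})\cup\{v\}$ for any $u\in X$ and $v\ne u$:

- If $v\in X$, advance the token at $u$ until it merges with another token.
- If $v\notin X$, consider the tokens on the path from $u$ to $v$. Advance the last one to $v$, then the previous one to the place just vacated, and so on.

So every nonempty set of size at most $|X|$ is obtainable from $X$.

Consequently there are at least $2^{\ell-1}\cdot2^{2g-3}$ pairs $(X,Y)$ with $(X,Y,Y)$ admissible. Here the first factor counts the values on the first cycle. The second counts pairs of values of nonincreasing size on the second cycle. The bound also holds when a cycle is absent.

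Distinct pairs are the types of distinct edges between the first two parts of the corresponding graph. Lemma 8 gives $|\mathcal Q|^2\ge2^{\ell+2g-4}$.

Finally, let $g=0$, and let $\mathcal A$ consist of the triples $(X,X,X)$ with $|X|=\lceil\ell/2\rceil$. Exactly three edges have type $(X,X)$, namely those of the triangle drawn for $X$. By Lemma 8, the three edges of any triangle have the same type. So $G(\mathcal A)$ has exactly $\binom{\ell}{\lceil\ell/2\rceil}$ triangles, every edge lies in exactly one of them, and there are at most $3|\mathcal Q|$ vertices. ∎

## References

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.

[BM26] A. R. Balasubramanian and R. Majumdar. Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814, 2026.

[CLVW18] M. Christandl, A. Lucia, P. Vrana and A. H. Werner. Tensor network representations from the geometry of entangled states. arXiv:1809.08185, 2018.

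[GG17] P. Ganty and E. Gutiérrez. Parikh image of pushdown automata. arXiv:1706.08315, 2017.

[GPW82a] J. Goldstine, J. K. Price and D. Wotschke. A pushdown automaton or a context-free grammar—which is more economical? *Theoretical Computer Science* 18:33–40, 1982.

[GPW82b] J. Goldstine, J. K. Price and D. Wotschke. On reducing the number of states in a PDA. *Mathematical Systems Theory* 15:315–321, 1982.

[RS78] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.

[TY19a] T. Touili and X. Ye. Reachability analysis of self modifying code. arXiv:1909.12626, 2019.

[TY19b] T. Touili and X. Ye. LTL model checking of self modifying code. arXiv:1909.12635, 2019.
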